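# The Worst-Case Loss of Maximum a Posteriori Estimation for Multi-channel Binary Symmetric Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the accuracy of maximum a posteriori (MAP) estimation can be improved for a binary symmetric Markov chain with flip probability $q<1/2$, observed through any number of symmetric memoryless channels with positive likelihoods. The error rate of every MAP solution is at most $\frac18\log_2(1/q)+C$ times that of the best estimator, where $C$ is an absolute constant. The coefficient $1/8$ is sharp as $q\to0$. For every $L$ it is attained, up to an additive term $O((\ln\ln(1/q))^2)$, by $L$ identical binary channels with a suitable noise intensity. This remains true if the MAP solution is selected with knowledge of the hidden sequence. For binary and Gaussian channels whose total information is of order $q\ln(1/q)$, we also obtain both error rates in closed form to leading order.

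## 1 Introduction

A hidden Markov model (HMM) describes a Markov chain that is seen only through noise. The hidden sequence is commonly estimated by maximizing its posterior probability. For a binary symmetric HMM, this MAP estimate is a ground state of a random field Ising chain. Allahverdyan and Galstyan [1] used the correspondence to show that the estimate undergoes first order phase transitions and can be exponentially degenerate.

Halder and Adhikary [2] extended the analysis to $L$ observation channels and compared a single clean channel with several noisy ones. They evaluated the error by truncating a series, which becomes less accurate as $q$ decreases. They also proposed improving the estimate by choosing, among the MAP solutions, the one that best matches the hidden process. This raises two questions. How much accuracy can MAP lose over all multi-channel systems? Can a choice among its solutions recover the loss?

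The fewest errors are made by estimating each spin from its posterior marginal, and MAP has long been observed to do worse in strong noise [3]. Kuljus and Lember proved that the MAP error has a limit for long sequences [4], and they bounded the posterior probability of individual MAP states [5]. For Gaussian noise, optimal smoothing was studied in continuous time by Yao [6]. Kaddouri and Ndaoud [7] recently found the optimal error of slowly mixing Gaussian HMMs up to constant factors. We know of no earlier determination of the worst-case ratio of the two errors.

In this work we show that, over all symmetric channels with positive likelihoods, the worst-case ratio is
$$
\tfrac18\log_2(1/q)+O\big((\ln\ln(1/q))^2\big),\qquad q\to0 .
$$
The upper bound does not require the recurrent states of the ground state recursion, whose number grows rapidly with $L$. Instead we compare both errors with a truncated mean field $I$. A sum rule bounds the MAP error from above by about $q\ln(1/q)/(4I)$. A Fourier inequality bounds every estimator's error from below by about $2q\ln2/I$ when $q\ll I\ll1$. Very noisy channels saturate both bounds at once, whichever MAP solution is chosen.

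Section 2 defines the error rates and Section 3 the model. Sections 4 and 5 bound the MAP error and the optimal error. Section 6 gives the results, and Section 7 concludes. The appendix contains an integral identity and the calculations for noisy channels.

## 2 MAP Estimation

Let $\mathbf x=(x_1,\dots,x_N)$ be the hidden sequence and $\mathbf y$ the observations from all channels. A MAP solution is any $\hat{\mathbf x}$ that maximizes $p(\hat{\mathbf x},\mathbf y)$. Since there may be many, we use two error rates:
$$
P_+=\lim \Pr(\text{some MAP solution has }\hat x_k\ne x_k),
$$
$$
P_-=\lim \Pr(\text{every MAP solution has }\hat x_k\ne x_k).
$$
The limits are taken as $k,N-k\to\infty$, and their existence is shown in Section 3.2. Every rule for selecting a MAP solution has an asymptotic error per site between $P_-$ and $P_+$. This includes rules that are allowed to look at $\mathbf x$.

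The smallest asymptotic error per site of any estimator is
$$
P_{\rm opt}=\mathbb E\min_{s=\pm1}\Pr(x_0=s\mid \mathbf y),
$$
where the process is extended to all integer times. By martingale convergence it is the limit of the optimal errors for finite chains.

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

## 3 Binary symmetric Hidden Markov Processes

### 3.1 Definition

The spins $x_k=\pm1$ form a stationary Markov chain that flips with probability $0<q<1/2$. A bond across which the spin flips is called a *wall*. We set
$$
K=\ln\frac{1-q}{q},
$$
which is $2J$ in the notation of [2].

The channels are memoryless and conditionally independent. Each is *symmetric with positive likelihoods*: its output density satisfies $\pi^i(y|-1)=\pi^i(-y|1)>0$, where $y\mapsto-y$ is a measure preserving involution of the outputs. The joint density $\pi$ of all $L$ outputs then has the same property. Binary symmetric channels with noise $0<\epsilon_i<1/2$ and Gaussian channels with variance $\sigma_i^2$ are examples.

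Define
$$
\Lambda_k=\ln\frac{\pi(y_k|1)}{\pi(y_k|-1)},\qquad \ell_k=x_k\Lambda_k,\qquad z_k=e^{-\ell_k}.
$$
The fields $\ell_k$ are independent, identically distributed, and independent of $\mathbf x$. Reversing the true spin $x_k$ multiplies the likelihood by $z_k$, and $\mathbb Ez=1$. By symmetry, given $|\ell|=a>0$, the field is negative with probability $1/(1+e^a)$.

It follows that $\varphi(s)=\mathbb Ez^s$, defined for $0\le\operatorname{Re}s\le1$, satisfies
$$
\varphi(s)=\varphi(1-s),\qquad \varphi(\tfrac12+it)=\mathbb E\,\frac{\cos(t\ell)}{\cosh(\ell/2)} .\tag{1}
$$
We characterize the system by
$$
\rho=\varphi(\tfrac12),\qquad D=\mathbb E\ell,\qquad I=\mathbb E\min(\ell,5).
$$
Here $\rho$ is the Bhattacharyya coefficient and $D$ is the Kullback–Leibler divergence between the two output laws. We assume $\rho<1$, since otherwise the observations carry no information and $P_{\rm opt}=1/2$.

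For a system of binary and Gaussian channels,
$$
D=\sum_{\rm binary}2h_i\tanh h_i+\sum_{\rm Gaussian}\frac2{\sigma_i^2},\qquad h_i=\frac12\ln\frac{1-\epsilon_i}{\epsilon_i}.\tag{2}
$$

**Lemma 1.** *For all real $t$,*
$$
1-\varphi(\tfrac12+it)\le(\tfrac14+t^2)\,I .\tag{3}
$$
*Moreover, $4(1-\rho)\le I\le C(1-\rho)$.*

*Proof.* Condition on $|\ell|=a$, and let $\iota(a)$ be the conditional mean of $\min(\ell,5)$. For (3) it suffices to show
$$
1-\frac{\cos at}{\cosh(a/2)}\le(\tfrac14+t^2)\,\iota(a).
$$
If $a\le5$, then $\iota(a)=a\tanh(a/2)$. The claim follows by adding the inequalities
$$
\cosh\frac a2-1\le\frac a4\sinh\frac a2,\qquad 1-\cos at\le\frac{a^2t^2}2\le t^2a\sinh\frac a2
$$
and dividing by $\cosh(a/2)$. If $a>5$, then $\iota(a)=(5-ae^{-a})/(1+e^{-a})>4.9$, while the left side is less than $1.2$.

Taking $t=0$ gives $4(1-\rho)\le I$. Finally, $\iota(a)\le\min(a^2/2,5)\le C\,(1-1/\cosh(a/2))$. ∎

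### 3.2 Mapping to the Ising model

The MAP solutions are the ground states of
$$
H=-\frac K2\sum_k x_kx_{k+1}-\frac12\sum_k\Lambda_kx_k .
$$
As in [1,2], eliminating the spins to the left of site $k$ produces an effective field $m_k$. It obeys
$$
m_1=0,\qquad m_{k+1}=A(m_k+\Lambda_k),\qquad A(x)=\max(-K,\min(x,K)).
$$
Let $m_k'$ be the corresponding field from the right. The lowest energy with spin $k$ equal to $-1$, minus the lowest energy with spin $k$ equal to $+1$, is $m_k+\Lambda_k+m_k'$.

Multiplying by the true spin, we obtain the Markov chain $u_k=x_km_k$ with
$$
u_{k+1}=\tau_kA(u_k+\ell_k),\qquad \tau_k=x_kx_{k+1}.
$$
The $\tau_k$ are independent and equal $-1$ with probability $q$. There is a $\delta>0$ with $\Pr(\ell>\delta)>0$. A run of $\lceil2K/\delta\rceil$ such fields without a wall takes every initial value to $K$. Hence the chain converges in total variation to a unique stationary law.

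Let $u,u'$ have this law, with $u,u',\ell$ independent. Then
$$
P_+=\Pr(u+\ell+u'\le0),\qquad P_-=\Pr(u+\ell+u'<0).\tag{4}
$$
Put $\bar u=A(u+\ell)$. Stationarity says that, for every $f$ bounded on $[-K,K]$,
$$
\mathbb E[f(u)-f(\bar u)]=q\,\mathbb E[f(-\bar u)-f(\bar u)].\tag{5}
$$

## 4 Upper bounds on the MAP error

We first control the two ends of the interval $[-K,K]$. Let $\omega=(u+\ell-K)_+$ be the overshoot at the upper end, and put $d=1-(1-q)\rho$. Note that $d\ge\max(q,1-\rho)$.

**Lemma 2.** *We have $\mathbb Ee^{-(K+u)/2}\le2q/d$ and $\mathbb E(1-e^{-\omega})\le24d$.*

*Proof.* Let $Y=e^{-(K+u)/2}\le1$. Since $\bar u\ge\min(u+\ell,K)$, we have $e^{-(K+\bar u)/2}\le Y\sqrt z+e^{-K}$. Stationarity gives
$$
\mathbb EY\le(1-q)(\rho\,\mathbb EY+e^{-K})+q=(1-q)\rho\,\mathbb EY+2q,
$$
which is the first claim.

For the second, take $f(x)=w/(1+w)$ with $w=e^{K-x}$. Using $\mathbb Ez=1$,
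$$
f(x)-\mathbb Ef(x+\ell)=\mathbb E\frac{w^2(z-1)^2}{(1+w)^2(1+wz)}
\le\mathbb E\frac{(z-1)^2}{1+z}\le2\,\mathbb E(\sqrt z-1)^2=4(1-\rho).
$$
Truncation at $K$ raises $f$ by $\frac12-\frac1{1+e^\omega}\ge\frac14(1-e^{-\omega})$. Truncation at $-K$ lowers $f$ by at most $1/(1+e^{2K})\le q$. Also, $\mathbb E[f(\bar u)-f(u)]\le q$ by (5). Therefore
$$
\tfrac14\mathbb E(1-e^{-\omega})\le q+\mathbb E[f(\bar u)-f(u+\ell)]\le 2q+4(1-\rho)\le6d .\qquad∎
$$

The next bound is the sum rule. The error probability controls the decrease of a test function, and this decrease must be balanced by the walls and by truncation.

**Proposition 3.** *For every system of Section 3.1,*
$$
I\,P_+\le q\left(\frac K4+C\right).\tag{6}
$$

*Proof.* Let $\psi(x)=9-x$ for $x\le8$ and $\psi(x)=e^{8-x}$ for $x\ge8$. This function is decreasing and satisfies $x_-\le\psi(x)\le x_-+9$. It is a differentiable concave function of $w=e^{8-x}$.

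*Step 1: the decrease of $\psi$.* We claim that for every $x$,
$$
\psi(x)-\mathbb E\psi(x+\ell)\ge I\,\Pr(x+\ell\le0).\tag{7}
$$
If $x\le3$, then $\psi(x)-\psi(x+\ell)\ge\min(\ell,5)$, so the left side is at least $I\ge0$.

If $x>3$, we work in the variable $w<e^5$. Since $\mathbb Ez=1$, the left side is the expected gap, at the point $wz$, between the tangent at $w$ and the graph. This gap is nonnegative. When $x+\ell\le0$ we have $wz\ge e^8$. By concavity the gap is then at least the gap at $e^8$ for the tangent at $e^5$, which is $e^3-4>5\ge I$. This proves (7).

Averaging (7) over $x=u+u'$ gives
$$
I P_+\le\mathbb E[\psi(u+u')-\psi(\bar u+u')]+\mathbb E[\psi(\bar u+u')-\psi(u+\ell+u')].\tag{8}
$$

*Step 2: the truncation term.* The last bracket in (8) can be positive only if $\omega>0$. Since $|\psi'(x)|\le e^{8-x}$, it is at most $e^8e^{-(K+u')}(1-e^{-\omega})$. The variables $u'$ and $\omega$ are independent, and $K+u'\ge0$. Lemma 2 therefore bounds its expectation by $48e^8q$.

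*Step 3: the wall term.* By (5), the first term in (8) equals $q\,\mathbb E[\psi(u'-\bar u)-\psi(u'+\bar u)]$. We can couple $u'$ to an independent copy $\bar u'$ of $\bar u$ so that they differ with probability at most $q$. The term is thus at most $q(9+4qK+B)$, where
$$
B=\mathbb E[(\bar u'-\bar u)_--(\bar u'+\bar u)_-].
$$
Let $F$ be the distribution function of $\bar u$, and put $S(a)=F(a)+F(-a)$. Then
$$
\mathbb E(\bar u'-\bar u)_-=\int_{-K}^KF(a)(1-F(a))\,da,\qquad
\mathbb E(\bar u'+\bar u)_-=\int_{-K}^KF(a)F(-a)\,da .
$$
Since $S$ is even,
$$
B=\int_{-K}^KF(1-S)\,da=\frac12\int_{-K}^KS(1-S)\,da\le\frac K4 .
$$
As $4qK<2$, this proves (6). ∎

For strong fields we use the standard Bhattacharyya union bound [8].

**Proposition 4.** *For every system of Section 3.1,*
$$
P_+\le2P_{\rm opt}+\frac{8q\rho^2}{(1-\rho)^2}.\tag{9}
$$

*Proof.* Suppose a MAP solution $\hat{\mathbf x}$ is wrong at $k$. Let $\Gamma$ be the maximal interval containing $k$ on which it is wrong. A superscript $\Gamma$ will denote reversal of the spins in $\Gamma$. The Markov property gives
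$$
p(\mathbf x^\Gamma,\mathbf y)\,p(\hat{\mathbf x}^\Gamma,\mathbf y)=p(\mathbf x,\mathbf y)\,p(\hat{\mathbf x},\mathbf y).
$$
Since $\hat{\mathbf x}$ is a maximizer, $p(\mathbf x^\Gamma,\mathbf y)\ge p(\mathbf x,\mathbf y)$. For fixed $\Gamma$, this inequality has probability at most
$$
\sum_{\mathbf x}\int\min\{p(\mathbf x,\mathbf y),p(\mathbf x^\Gamma,\mathbf y)\}\,d\mathbf y .
$$

For $\Gamma=\{k\}$, this is twice the optimal error when all other spins are revealed. Its limit is at most $2P_{\rm opt}$.

For an interior interval of length $n$, replacing the minimum by the geometric mean gives $4q(1-q)\rho^n$. Intervals that touch an end of the chain give at most $\rho^n$ each, and their total vanishes as $k,N-k\to\infty$. At most $n$ intervals of length $n$ contain $k$, and $\sum_{n\ge2}n\rho^n\le2\rho^2/(1-\rho)^2$. ∎

## 5 Lower bound on the optimal error

We now consider the errors that come from not knowing where a wall lies. Define
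$$
U_n=\sum_{j=0}^{n-1}z_1\cdots z_j ,
$$
with the empty product equal to one. Let $(V_n)$ be an independent copy of $(U_n)$, and let $z_0$ be independent of both.

For $0<\lambda\le1$, let $T$ be an independent random variable with $\Pr(T>j)=\lambda^j$ for $j\ge0$. Thus $T=\infty$ when $\lambda=1$. Introduce independent exponential variables $e_j$ of mean one, and put
$$
W=\sum_{0\le j<T}e_j\,z_1\cdots z_j,\qquad r_\lambda=\mathbb E\min(W,W'),
$$
where $W'$ is an independent copy of $W$.

**Lemma 5.** *For $0<\lambda\le1$,*
$$
r_\lambda=\frac12\int_{-\infty}^\infty\frac{dt}{\cosh(\pi t)\,[1-\lambda\varphi(\frac12+it)]}.\tag{10}
$$

The variable $W$ is an exponential functional of a compound Poisson process. The lemma rests on the classical moment recursion for such functionals [9] and on a ratio identity of the kind studied in [10]. We use it only as a tool, and give a proof in Appendix 8.1.

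**Proposition 6.** *For every system of Section 3.1,*
$$
P_{\rm opt}\ge q\left(\frac{2\ln2}{I+8q}-2\right),\qquad P_{\rm opt}\ge\frac{q\rho^2}4 .\tag{11}
$$

*Proof.* We give the estimator side information, as in Forney's method [11]. Say that the bonds $(j,j+1)$ and $(-j-1,-j)$ have distance $j\ge0$ from the origin. For $n\ge1$, let $\mathcal E_n$ be the event that exactly one wall has distance less than $n$ and at least one has distance $n$. These events are disjoint. When $\mathcal E_n$ occurs, reveal $n$ and all spins $x_j$ with $|j|\ge n$.

Only the position of one wall remains unknown, and it is uniform on $2n$ bonds. Set $\lambda=(1-q)^2$. The probability of $\mathcal E_n$ with the wall on a specified bond is
$$
q(1-q)^{2n-1}(1-\lambda)=q(1-q)\Pr(T=n).
$$
The two values of $x_0$ correspond to the wall lying to the left or to the right of the origin. Relative to a wall on the bond $(-1,0)$, the summed likelihoods of these alternatives are distributed as $U_n$ and $z_0V_n$. Hence
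$$
P_{\rm opt}\ge q(1-q)\,\mathbb E\min(U_T,z_0V_T).\tag{12}
$$

Since $U_T,V_T\ge1$, the expectation is at least $\mathbb E\min(1,z)$. By the Cauchy–Schwarz inequality,
$$
\rho^2\le\mathbb E\min(1,z)\,\mathbb E\max(1,z)\le2\,\mathbb E\min(1,z).
$$
This proves the second bound in (11).

For the first, note that $1+z_0V_n$ has the law of $V_{n+1}\ge V_n$. Therefore
$$
1+\mathbb E\min(U_T,z_0V_T)\ge\int_0^\infty\mathbb E\big[\Pr(U_T>a\mid T)^2\big]da
\ge\int_0^\infty\Pr(U_T>a)^2da\ge r_\lambda .
$$
The last step is Jensen's inequality. The minimum is concave, and averaging $W$ over the $e_j$ gives $U_T$.

By (3),
$$
1-\lambda\varphi(\tfrac12+it)\le2q+(\tfrac14+t^2)I\le(\tfrac14+t^2)(I+8q).
$$
We insert this in (10) and use the standard integral
$$
\int_{-\infty}^\infty\frac{dt}{(\frac14+t^2)\cosh\pi t}=4\ln2 .\tag{13}
$$
This gives $r_\lambda\ge2\ln2/(I+8q)$. Substituting in (12) and using $2q\ln2/(I+8q)\le1$ completes the proof. ∎

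## 6 Results

### 6.1 Arbitrary symmetric channels

**Theorem 1.** *There is an absolute constant $C$ such that, for every $0<q<1/2$ and every system of symmetric memoryless channels with positive likelihoods,*
$$
P_+\le\left(\frac18\log_2\frac1q+C\right)P_{\rm opt}.\tag{14}
$$
*If $\rho<1$, then also $P_+\le C P_{\rm opt}/(1-\rho)$.*

*Proof.* The case $\rho=1$ is trivial. Otherwise put $X=I+8q\le9$. Lemma 1 gives
$$
4(1-\rho)\le X\le C(q+1-\rho).
$$
We use the first bound in (11) when $X\le1/3$, and the second when $X>1/3$. In both cases $P_{\rm opt}\ge cq\rho^2/X$.

If $1-\rho\ge q$, then $1-\rho\ge cX$, and (9) gives $P_+/P_{\rm opt}\le2+C/X$. If $1-\rho<q$, then $\rho>1/2$ and $X\le Cq$, so $P_{\rm opt}\ge c$. Thus there is an absolute constant $C_0$ such that, in all cases,
$$
P_+/P_{\rm opt}\le C_0/X .
$$
This proves the second assertion. It also proves (14) if $X\ge1/3$ or $KX\ge8C_0\ln2$.

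In the remaining case $X<1/3$ and $KX$ is bounded. Proposition 3 and $P_+\le1$ give $XP_+\le q(K/4+C)$. Together with (11), this yields
$$
\frac{P_+}{P_{\rm opt}}\le\frac{K/4+C}{2\ln2-2X}\le\frac{(K/4+C)(1+3X)}{2\ln2}\le\frac K{8\ln2}+C'
$$
with $C'$ absolute. Since $K\le\ln(1/q)$, the theorem follows. ∎

### 6.2 $L$ noisy channels

The matching examples lie within the class studied in [2].

**Theorem 2.** *Consider any finite system of binary symmetric and Gaussian channels. Write its total information (2) as $D=2\kappa qK$. Let $q\to0$ with $\kappa$ in a fixed compact subset of $(0,\infty)$. Then*
$$
P_\pm=\frac1{2(1+\kappa)^2}+O\!\left(\frac{\ln K}K\right),\tag{15}
$$
$$
P_{\rm opt}=\frac{\ln2}{\kappa K}+O\!\left(\frac{\ln^2K}{K^2}\right).\tag{16}
$$
*The implied constants depend only on the compact set. In particular they do not depend on the number of channels.*

The proof is in Appendices 8.2 and 8.3. Dividing (15) by (16) gives
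$$
\frac{P_\pm}{P_{\rm opt}}=\frac{\kappa}{2(1+\kappa)^2}\log_2\frac1q+O(\ln^2K).
$$
The coefficient has its maximum $1/8$ at $\kappa=1$. For any $L$, this value of $\kappa$ is realized by identical binary channels with $Lh\tanh h=qK$. Combining this with Theorem 1 gives the main result.

**Corollary.** *For each $L\ge1$, take the supremum over all systems of $L$ symmetric memoryless channels with positive likelihoods. As $q\to0$, uniformly in $L$ and for either sign,*
$$
\sup\frac{P_\pm}{P_{\rm opt}}=\frac18\log_2\frac1q+O\!\left(\Big(\ln\ln\frac1q\Big)^2\right).
$$
*The same formula holds if the supremum is restricted to $L$ identical binary symmetric channels.*

The corollary applies to $P_-$, so it limits the selection among MAP solutions proposed in [2]. At $\kappa=1$, *all* MAP solutions are wrong on a fraction of the sites that tends to $1/8$. The optimal error at that point is asymptotically $1/\log_2(1/q)$. The parity of $L$, which decides in [2] whether a zero entropy phase exists, has no effect on these leading terms.

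### 6.3 One clean channel against many noisy ones

Suppose the system contains a binary channel with noise $\epsilon<1/2$. The coefficient $\rho$ is multiplicative over channels, so
$$
1-\rho\ge1-2\sqrt{\epsilon(1-\epsilon)}\ge\tfrac12(1-2\epsilon)^2 .
$$
By Theorem 1, MAP is then within a factor $C/(1-2\epsilon)^2$ of optimal. This holds for every $q$, whatever other symmetric channels are added.

When all channels are very noisy, the choice of estimator matters much more. Fix $0<E<1/2$, and let $q\to0$ and $L\to\infty$. Take identical binary channels with total information
$$
D=2qK\left(\frac1{\sqrt{2E}}-1\right).
$$
By (15), the error of every MAP solution tends to $E$. By (16), the optimal error tends to zero even if only an arbitrarily small fixed fraction of these channels is kept.

Letting $\kappa\to0$ sufficiently slowly in Theorem 2 gives systems with $P_-\to1/2$ and $P_{\rm opt}\to0$. In these systems MAP is asymptotically no better than guessing, although almost every spin can be recovered.

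## 7 Conclusion

We have found the largest factor by which any estimator can improve on MAP for a slowly switching binary symmetric chain seen through symmetric channels with positive likelihoods. To leading order it is $\frac18\log_2(1/q)$, for every number of channels and every rule for choosing among MAP solutions. The coefficient comes from two inequalities: $S(1-S)\le1/4$ in the sum rule, and the bound (3), which is saturated by weak fields.

We have not optimized the additive constant in (14), and the value given by the proof is large. The result is therefore sharp only as $q\to0$. It would be interesting to find the worst case at moderate $q$. Asymmetric channels and chains with more than two states also remain to be treated, since both of our inequalities use the spin reversal symmetry.

## 8 Appendix

### 8.1 Proof of Lemma 5

Let $M(s)=\mathbb EW^s$. For $0<s<1$ it is finite, by subadditivity of $x^s$ and the inequality $\varphi(s)<1$. For $-1<s\le0$ it is finite because $W\ge e_0$. Hence $M$ is analytic in the strip $|\operatorname{Re}s|<1$.

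In law, $W=e_0+\beta zW'$, where $\beta$ is a Bernoulli variable of mean $\lambda$ and all variables on the right are independent. For $a\ge0$ and $\operatorname{Re}s>0$, integration by parts gives
$$
\mathbb E(e_0+a)^s=a^s+s\,\mathbb E(e_0+a)^{s-1}.
$$
Consequently,
$$
[1-\lambda\varphi(s)]\,M(s)=s\,M(s-1),\qquad0<\operatorname{Re}s<1.
$$
Put $\mathcal N(s)=M(s)M(-s)$. Applying the recursion at $s$ and at $1-s$, and using (1), we obtain
$$
[1-\lambda\varphi(s)]\,\frac{M(s)M(1-s)}{s(1-s)}=\frac{\mathcal N(s-1)}{1-s}=\frac{\mathcal N(s)}s .\tag{17}
$$

Thus $Q(s)=\mathcal N(s)\sin(\pi s)/(\pi s)$ satisfies $Q(s-1)=Q(s)$, and it extends to an entire function of period one. Since $\mathcal N$ is bounded for $|\operatorname{Re}s|\le1/2$, we have $Q(s)=O(e^{\pi|\operatorname{Im}s|})$. As a function of $\zeta=e^{2\pi is}$, it is analytic for $\zeta\ne0$ and is $O(|\zeta|^{1/2}+|\zeta|^{-1/2})$. Its Laurent series is therefore constant, so $Q\equiv Q(0)=1$. The right side of (17) equals $\pi/\sin\pi s$.

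The Mellin transform of $a\mapsto\Pr(W>a)$ is $M(s)/s$. Plancherel's theorem gives
$$
r_\lambda=\int_0^\infty\Pr(W>a)^2\,da=\frac1{2\pi}\int_{-\infty}^\infty\frac{M(\frac12+it)M(\frac12-it)}{\frac14+t^2}\,dt .
$$
Substituting (17) proves (10). ∎

### 8.2 MAP error for noisy channels

In this subsection and the next we assume the hypotheses of Theorem 2. In particular, $D$ is exponentially small in $K$.

The field $\ell$ is a sum of independent fields whose means $D_i\ge0$ add up to $D$. For small $D$, each binary or Gaussian term has variance $O(D_i)$ and fourth central moment $O(D_i^2)$. Hence $\mathbb E\ell^4=O(D^2)$, uniformly in $L$. Expanding $D=\mathbb E[\ell\tanh(\ell/2)]$ and (1), we obtain
$$
\mathbb E\ell^2=2D+O(D^2),\qquad
1-\varphi(\tfrac12+it)=(\tfrac14+t^2)D+O\big((1+t^4)D^2\big).\tag{18}
$$
In particular, $1-\rho\sim D/4$.

We now find the stationary law of $u$. Fix a smooth nonincreasing function $f$ that equals $1$ on $(-\infty,-1]$ and satisfies $f(x)+f(-x)=1$. In this subsection, put
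$$
F(a)=\mathbb Ef(u-a),\qquad S(a)=F(a)+F(-a).
$$
For $|a|\le K-1$, truncation has no effect on the test function: $f(\bar u-a)=f(u+\ell-a)$. Taylor's theorem then gives
$$
\mathbb Ef(\bar u-a)=F(a)-DF'(a)+DF''(a)+O(D^{3/2}).
$$
Also $f(-\bar u-a)=1-f(\bar u+a)$. So (5) becomes
$$
F'(a)-F''(a)=\frac{1-S(a)}{2\kappa K}+O(\sqrt D),\qquad|a|\le K-1.\tag{19}
$$

The right side of (19) is $O(1/K)$, and $F'$ is bounded. Integrating $(e^{-a}F')'$ from $a$ to $K-1$ gives $F'(a)=O(e^{a-K}+1/K)$. Set $b=K-\ln K$ and $\eta=(\ln K)/K$. Then
$$
F'(a)=O(1/K),\qquad -K+1\le a\le b .\tag{20}
$$

The main term in (19) is even in $a$. Thus, with $G=F-F'$, the derivative of $G(a)+G(-a)$ is $O(\sqrt D)$. Together with (20), this gives $S(a)=S(0)+O(1/K)$ for $|a|\le b$.

Lemma 2 supplies the boundary value:
$$
F(-K+1)\le\Pr(u\le-K+2)\le\frac{2eq}{1-\rho}=O(1/K).
$$
By (20), it follows that $F(-b)=O(\eta)$. Integrating (19) from $-b$ now yields
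$$
F(a)=\frac{(1-S(0))(a+K)}{2\kappa K}+O(\eta),\qquad|a|\le b .
$$
At $a=0$ this says $S(0)=(1-S(0))/\kappa+O(\eta)$. Hence $S(0)=1/(1+\kappa)+O(\eta)$.

Since $F(a-1)\le\Pr(u\le a)\le F(a+1)$, we conclude that
$$
\Pr(u\le a)=\frac{a+K}{2K(1+\kappa)}+O(\eta),\qquad-K-1\le a\le b-1.\tag{21}
$$
For $a<-b+1$ this holds by monotonicity, since both the probability and the main term are $O(\eta)$.

Integrating the distribution function over $[-K,K]$ gives $\mathbb E(K-u')=K/(1+\kappa)+O(\ln K)$. We apply (21) at $a=\pm1-u'$, which lies in the stated range except with probability $O(\eta)$. The result is
$$
\Pr(u+u'\le\pm1)=\frac{\mathbb E(K-u')}{2K(1+\kappa)}+O(\eta)=\frac1{2(1+\kappa)^2}+O(\eta).
$$
Since $\Pr(|\ell|\ge1)=O(D^2)$, equation (4) gives (15). ∎

### 8.3 Optimal error for noisy channels

The lower bound in (16) follows from (11) and $I\le D$. For the upper bound we use a window that rarely contains more than one wall, as is done in [7].

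Let $1\le n\le1/q$, and use only the observations at sites $-n,\dots,n$. The probability of two or more walls in this window is at most $2n^2q^2$. On the remaining event, the joint density of the observations and $x_0=\pm1$ is at most
$$
\tfrac12\big(g^0_\pm+qg^{\rm l}_\pm+qg^{\rm r}_\pm\big).
$$
Here $g^0_\pm$ is the likelihood with no wall. The terms $g^{\rm l}_\pm$ and $g^{\rm r}_\pm$ are the likelihoods summed over the $n$ wall positions on the left and on the right. Each of the three terms in the bracket has total mass at most one.

The minimum of the two brackets is at most the sum of the nine pairwise minima. In seven pairs, there is a half of the window on which one term has all spins $+1$ and the other has all spins $-1$. By the Cauchy–Schwarz inequality, each of these minima integrates to at most $\rho^n$. Each of the other two integrates to $q\,\mathbb E\min(U_n,z_0V_n)$. Hence
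$$
P_{\rm opt}\le qR+4\rho^n+2n^2q^2,\qquad R=\mathbb E\min(U_\infty,V_\infty).\tag{22}
$$
We take $n=\lceil2\ln K/(1-\rho)\rceil$. Then $qn=O(\ln K/K)$, and the last two terms are $O(\ln^2K/K^2)$.

It remains to compare $R$ with $r_1$. Write $U=U_\infty$, $V=V_\infty$ and $Z=\sup_{j\ge0}z_1\cdots z_j$. Since $\mathbb E\sqrt V\le1/(1-\rho)$, the number $R$ is finite. Construct $W$ and $W'$ from the terms of $U$ and $V$ respectively. Then
$$
\min(W,W')\ge\min(U,V)\big(1-|W/U-1|-|W'/V-1|\big).
$$
Given the $z_j$, the ratio $W/U$ has mean one and variance at most $Z/U\le1$. The Cauchy–Schwarz inequality therefore gives
$$
R-r_1\le2\,\mathbb E\Big[\min(U,V)\sqrt{Z/U}\Big]\le2\sqrt{R\;\mathbb E\min(Z,V)} .\tag{23}
$$
The products $z_1\cdots z_j$ form a martingale of mean one, so $\Pr(Z>a)\le1/a$. As $V\ge1$ is independent of $Z$,
$$
\mathbb E\min(Z,V)\le1+\mathbb E\ln V\le1+2\ln\frac1{1-\rho}=O(K).
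$$

Finally we evaluate $r_1$ from (10). For $|t|\le D^{-1/4}$ we use (18). For larger $|t|$ we use $1-\varphi(\frac12+it)\ge1-\rho$ and the exponential decay of $1/\cosh\pi t$. By (13),
$$
r_1=\frac{2\ln2}D\big(1+O(\sqrt D)\big).
$$
It follows from (23) that $R\le\frac{2\ln2}D\big(1+O(\sqrt{DK})\big)$. Substituting this in (22), with $D=2\kappa qK$, proves (16). ∎
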